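# The Exact Price of Generator Calls in Budgeted Distribution Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A target population is an exponential tilt of a reference law. Each target individual can be measured on one costly panel of variables, and the reference law is available through a generator. Generator-Aware Measurement Design (GAMD) attains the oracle KL risk $\Phi^\star/(2B)$ at measurement budget $B$, provided that simulation error is negligible. We remove this proviso and determine the best possible risk for every generator budget $N$ with $N/B\to\lambda\in(0,\infty]$. Over all adaptive strategies for choosing panels and conditional generator calls, the local minimax risk is $(\Psi_\lambda+o(1))/(2B)$, where $\Psi_\lambda$ is the value of an explicit convex program. A single algorithm attains this risk with no smoothness condition on the generator. At $\lambda=\infty$, it yields every conclusion of the GAMD theorem under weaker hypotheses. The oracle constant is attainable if and only if $N/B\to\infty$. For finite $\lambda$, we characterize when conditional calls help and show that they can reduce the required $\lambda$ from exponential to quadratic in the dimension.

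## 1 Introduction

Surveys, assays and diagnostic studies often record only a few variables per individual. A generator trained on an earlier population can supply the dependence that such data leave unobserved. The analyst then spends two resources: target measurements and calls to the generator.

Anonymous (2026) optimized the first resource. Their Theorem 1 states that GAMD learns an oracle allocation, is asymptotically normal with the oracle covariance, and has expected KL risk $(\Phi^\star+o(1))/(2B)$. It has three restrictions.

- Simulation error must be negligible. The implementation for which all conclusions are verified uses at least $B^{1+\nu}$ exact tilted draws, for some $\nu>0$.
- Every shift feature must be directly observable on some panel.
- The matching lower bound covers only strategies whose normalized information has a deterministic limit.

The first restriction matters most. When generator calls are comparable in number to measurements, the observed-data score is no longer the right statistic in general, because its expectation may be expensive to simulate. Panels, statistics and calls must be chosen together. We ask: *what is the smallest risk achievable with measurement budget $B$ and generator budget $N$?*

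Our answer rests on a norm $\Gamma$ that measures the cost of integrating a function by conditional sampling. Minimizing the sum of a measurement term and $\Gamma^2/\lambda$ gives a constant $\Psi_\lambda$. Near-minimizers give a sampling scheme. The dual solution gives a perturbation of the generator and the shift that every adaptive strategy finds equally hard to detect.

Our contributions are:

- We prove that $\Psi_\lambda/2$ is the exact local minimax constant over all adaptive procedures, for every $\lambda\in(0,\infty]$.
- We obtain the conclusions of the GAMD theorem at the endpoint $\Psi_\infty=\Phi^\star$, without direct coverage, information stability, a uniform-integrability hypothesis, or conditional sampling. We show that $N/B\to\infty$ is necessary for this endpoint.
- We give an exact criterion for conditional calls to be useful, and an exponential separation between conditional and unconditional access.

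## 2 Related Work

**Adaptive optimal design.** Elfving (1952) expressed optimal design as norm minimization, and Sagnol (2011) extended this view to multiresponse experiments. Cowen-Breen et al. (2026) allocate a budget across variable subsets for mean estimation. For known likelihoods, first-order optimal adaptive designs are given by Chaudhuri et al. (2015) and Li & Zhao (2024). Lower bounds under adaptive sampling appear in Gill & Massar (2000) and Armstrong (2022), so removing information stability alone would follow established lines. Like Armstrong, we use a least favorable direction that limits the information of every action, and we conclude with the van Trees argument (Gill & Levit, 1995). In our problem the likelihood is itself unknown, and the learner also designs the calls through which it is learned.

**Density-ratio models and data fusion.** Qin (1998) studies exponential tilts with two complete samples. Berrett (2024) expresses efficient variances under non-monotone incomplete data as quadratic programs over sums of functions of subsets, and attains them under Hölder conditions. Graham et al. (2024) develop general influence-function tools for fused data. With a fixed allocation and only unconditional draws, our program is of Berrett's type. These works take the sampling design as given. We optimize it, allow adaptive conditional calls, and attain the bound without smoothness.

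**Simulation-based estimation.** The method of simulated moments inflates variance by a factor $1+1/\lambda$ (McFadden, 1989). Evdokimov (2016) shows that this inflation can be avoided in a setting where the simulator's inputs are visible and have a known law. Theorem 3 of Anonymous (2026) gives the covariance of a simulated-score estimator with a fixed number of completions, without an optimality claim. We follow Kong et al. (2003) in treating the simulated law as a statistical unknown. Our scheme combines splitting (Kahn & Harris, 1951), control variates and Neyman (1934) allocation, and we prove that no adaptive use of the generator improves on it. Exponential savings from conditioning are known in distribution testing (Bhattacharyya & Chakraborty, 2018); our separation concerns the efficiency constant.

## 3 Problem Formulation

**Target measurements.** Let $\mathcal X=\prod_{j=1}^d\mathcal X_j$ be a product of standard Borel spaces, and let $\phi:\mathcal X\to\mathbb R^r$ be known. For a law $Q$, define $Q_b$ by $dQ_b/dQ\propto e^{b^\top\phi}$, and write $Q_bf$ for the mean of $f$ under $Q_b$. The reference law is $Q$ and the target is $P=Q_{\beta^\star}$, with $\beta^\star\in\Theta$. Measuring a panel $S$ from a finite family $\mathcal S$ costs $c(S)>0$ and reveals $X_S$ for a fresh $X\sim P$.

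**Generator access.** Let $\mathcal T$ be a family of subsets of $[d]$ containing $\emptyset$, and put $\mathcal T_+=\mathcal T\setminus\{\emptyset\}$. A generator $G$ consists of a law $Q$ and versions $K_T(\cdot\mid y)$ of its conditional laws given $X_T=y$. A call $(T,y)$ costs $g(T)>0$ and returns an independent complete draw from $K_T(\cdot\mid y)$. The learner may choose any $y$. A call with $T=\emptyset$ returns a draw from $Q$. GAMD's interface is $\mathcal T=\mathcal S\cup\{\emptyset\}$. The learner has no other access to $Q$.

**Objective.** A *$(B,N)$-procedure* interleaves measurements and calls, choosing each from the past and from independent randomness. It spends at most $B$ on measurements and at most $N$ on calls, and outputs $\widehat\beta\in\mathbb R^r$. Its risk at an instance $(\beta',G')$ with reference law $Q'$ is
$$\mathcal R(\beta',G')=\mathbb E\,D_{\rm KL}(Q'_{\beta'}\Vert Q'_{\widehat\beta}).$$
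Local risk is measured over
$$\mathcal U(\delta)=\{(\beta',G'):\ \beta'\in\Theta,\ \|\beta'-\beta^\star\|\le\delta,\ {\rm TV}(Q',Q)\le\delta\}.$$

At the base instance $(\beta^\star,G)$, write
$$w=\frac{dP}{dQ},\quad s=\phi-\mathbb E_P\phi,\quad F={\rm Cov}_P(\phi),\quad m_S=\mathbb E_P[s\mid X_S],\quad I_S={\rm Cov}_P(m_S).$$
For cost shares $p$ in the simplex, set $M(p)=\sum_Sp_SI_S/c(S)$ and $\Phi(p)={\rm tr}(FM(p)^{-1})$, with $\Phi(p)=\infty$ if $M(p)$ is singular. The oracle constant is $\Phi^\star=\min_p\Phi(p)$. By strict convexity in $M$, all minimizers share one matrix $M^\star$. A prime on any quantity indicates evaluation at $(\beta',G')$.

## 4 Algorithm: Joint Measurement and Query Design

The algorithm matches target averages of panel statistics to their simulated means. A small pilot selects the statistics, the panel shares and the simulation scheme together. Put
$$k=\lceil\log B\rceil,\qquad n_0=\lceil B^{3/4}\rceil,\qquad \eta=B^{-1/5}.$$

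Fix a countable generating algebra on each $\mathcal X_j$, and use the algebra generated by rectangles on each product. A function is *elementary* if it takes finitely many rational values, each on a set of this algebra. Elementary functions form a countable set that is dense in $L^2$ of every probability law.

### 4.1 Initialization Estimate

Enumerate as $t_1,t_2,\dots$ the indicators $\mathbf 1\{X_S\in A\}$, with $S\in\mathcal S$ and $A$ in the algebra on $\mathcal X_S$. Measure $n_0$ individuals on each panel, and let $\bar t_j$ be the average of $t_j$ on its panel. Draw $n_0$ reference samples, with empirical law $\widetilde Q$. Choose, measurably,
$$\widetilde\beta\in\arg\min_{b\in\Theta}\max_{j\le k}|\bar t_j-\widetilde Q_bt_j|.\tag{1}$$
This step does not evaluate $\phi$ on any target individual.

### 4.2 Joint Panel and Query Design

A *plan* $\theta=(a,p,h,L)$ consists of:

- elementary statistics $a_S:\mathcal X_S\to\mathbb R^r$, whose sum is $\bar a(X)=\sum_Sa_S(X_S)$;
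- strictly positive rational cost shares $p_S$;
- for each $T\in\mathcal T_+$, elementary functions $h_T:\mathcal X\to\mathbb R^r$ and $L_T:\mathcal X_T\to(0,\infty)$.

To draw a *cluster*, first draw a root $X\sim Q$. For each $T\in\mathcal T_+$, randomly round $L_T(X_T)$ to an adjacent integer $J_T$ with conditional mean $L_T(X_T)$. Then draw $J_T$ completions $X^{T,j}\sim K_T(\cdot\mid X_T)$. All these operations use independent randomness. Define
$$C=\sum_{T\in\mathcal T_+}\Big[\frac1{L_T(X_T)}\sum_{j\le J_T}h_T(X^{T,j})-h_T(X)\Big].\tag{2}$$
This control variate has mean zero under every generator. The mean price of a cluster is $\ell(\theta)=g(\emptyset)+\sum_{T\in\mathcal T_+}g(T)\mathbb E_QL_T$.

Let $D(\theta)={\rm Cov}_P(\bar a,\phi)$. When $D$ is invertible, the covariance of the plan is $V_\lambda(\theta)=D^{-1}\Omega_\lambda D^{-\top}$, where
$$\Omega_\lambda=\sum_S\frac{c(S)}{p_S}{\rm Cov}_P(a_S)+\frac{\ell(\theta)}\lambda\,{\rm Cov}\big(w(X)(\bar a(X)-\mathbb E_P\bar a)+C\big).\tag{3}$$

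Enumerate all plans. The library $\mathcal L_B$ contains those among the first $k$ for which $\|a_S\|$, $\|h_T\|$, $L_T$, $1/L_T$ and $1/p_S$ are everywhere at most $k$. Every fixed plan belongs to $\mathcal L_B$ for large $B$.

For each $\theta\in\mathcal L_B$, draw $n_0$ clusters. Compute $\widehat D,\widehat\ell,\widehat\Omega,\widehat V$ from the formulas above with $\lambda=N/B$, using $\widetilde\beta$ and the empirical laws of the roots and clusters. Put $\widehat F={\rm Cov}_{\widetilde Q_{\widetilde\beta}}(\phi)$. A plan is *eligible* if $\|\widehat D^{-1}\|_{\rm op}\le2$. Select an eligible $\widehat\theta$ minimizing ${\rm tr}(\widehat F\widehat V)$, and let $\widehat p$ be its shares.

### 4.3 Main Acquisition and Target Update

Using $\widehat\theta$, collect $n_S=\lfloor(1-\eta)B\widehat p_S/c(S)\rfloor$ fresh observations on each panel and $n=\lfloor(1-\eta)N/\widehat\ell\rfloor$ fresh clusters. Let $\widehat a_S$ be the target average of $a_S$, let $\widehat Q$ be the empirical law of the roots, and let $\bar C$ be the average of (2). With $\Pi_\Theta$ denoting Euclidean projection, return
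$$\widehat\beta=\Pi_\Theta\Big(\widetilde\beta+\widehat D^{-1}\Big[\sum_S\widehat a_S-\widehat Q_{\widetilde\beta}\bar a-\bar C\Big]\Big).\tag{4}$$

> **Algorithm 1** (Joint Measurement and Query Design)
> 1. Compute the minimum-distance estimate (1).
> 2. Evaluate the plans in $\mathcal L_B$ and select $\widehat\theta$.
> 3. Collect the main measurements and clusters, and return the one-step estimate (4).
>
> If no plan is eligible, or a request would exceed either budget, stop and return a fixed point of $\Theta$.

## 5 Theoretical Analysis

We first define the optimal constant, then state the minimax theorem, and finally give a finite-budget bound. The dimensions, the families $\mathcal S,\mathcal T$ and all costs are fixed.

**Assumption 1** (Regular tilt). *The set $\Theta$ is compact and convex, $\beta^\star$ is interior, $\phi$ is bounded, and $F\succ0$.*

Up to changing $\phi$ on a null set, this is Assumption 1 of Anonymous (2026).

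**Assumption 2** (Identification). *(i) $\sum_SI_S\succ0$. (ii) For each $b\in\Theta\setminus\{\beta^\star\}$, the laws $Q_b$ and $P$ differ on some panel.*

Their Assumption 2 includes (i), and its coverage condition implies (ii) by their Proposition 6. Both parts are needed. Without (ii), two parameters generate identical data. Without (i), $B$ times the local minimax risk diverges (Appendix D.2).

Write $\langle x,y\rangle=x^\top Fy$ and $|x|^2=\langle x,x\rangle$ for vectors in $\mathbb R^r$. For an $\mathbb R^r$-valued $f\in L^2(Q)$, define the conditional standard deviation
$$\sigma_T(f)=\Big(\mathbb E_Q\big[\,|f-\mathbb E_Q[f\mid X_T]|^2\bigm| X_T\big]\Big)^{1/2}.$$
For $f$ in the mean-zero subspace $L_0^2(Q)$, define the *generator norm*
$$\Gamma(f)=\inf\Big\{\sum_{T\in\mathcal T}\sqrt{g(T)}\;\mathbb E_Q\sigma_T(f_T):\ f=\sum_{T\in\mathcal T}f_T,\ f_T\in L^2(Q),\ \mathbb E_Q[f_T\mid X_T]=0\Big\}.\tag{5}$$
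The component $f_T$ is the part of $f$ to be averaged out by calls of type $T$.

Let $\mathcal H$ be the Hilbert space of tuples $a=(a_S(X_S))_{S\in\mathcal S}$ that are centered and square integrable under $P$. Put
$$\mathcal A=\{a\in\mathcal H:\mathbb E_P[\bar as^\top]=I_r\},\qquad \tau(a)=\sum_S\big(c(S)\,\mathbb E_P|a_S|^2\big)^{1/2}.$$
The *frontier* is
$$\boxed{\ \Psi_\lambda=\inf_{a\in\mathcal A}\Big\{\tau(a)^2+\frac1\lambda\,\Gamma(w\bar a)^2\Big\},\qquad 0<\lambda\le\infty.\ }\tag{6}$$
For finite $\mathcal X$, this is a second-order cone program.

When $M(p)\succ0$, the likelihood scores give an element of $\mathcal A$, namely $a_S^p=(p_S/c(S))M(p)^{-1}m_S$. Define
$$\kappa=\min\{\Gamma(w\bar a^p)^2:\Phi(p)=\Phi^\star\}.$$

**Proposition 1** (Shape of the frontier). *Under Assumptions 1–2, $\Psi_\infty=\Phi^\star$. There is $\kappa_0>0$ such that, for all finite $\lambda$,*
$$\Phi^\star+\kappa_0/\lambda\le\Psi_\lambda\le\Phi^\star+\kappa/\lambda.$$
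*Moreover, $\lambda(\Psi_\lambda-\Phi^\star)\to\kappa$ as $\lambda\to\infty$, and $\kappa\le g(\emptyset)\|w\|_\infty\Phi^\star/\min_Sc(S)$.*

**Theorem 1** (Exact minimax risk under two budgets). *Suppose Assumptions 1–2 hold. Let $B\to\infty$ with $N/B\to\lambda\in(0,\infty]$, and let $\delta_B\to0$ with $\sqrt B\,\delta_B\to\infty$.*

*(a) Every sequence of $(B,N)$-procedures satisfies*
$$\liminf_{B\to\infty}\ B\sup_{\mathcal U(\delta_B)}\mathcal R\ \ge\ \tfrac12\Psi_\lambda.$$

*(b) Algorithm 1 satisfies*
$$\lim_{B\to\infty}\ B\sup_{\mathcal U(\delta_B)}\mathcal R\ =\ \tfrac12\Psi_\lambda.$$

*(c) There is a matrix $\Sigma_\lambda$ with ${\rm tr}(F\Sigma_\lambda)=\Psi_\lambda$ such that, at the base instance, Algorithm 1 satisfies*
$$\sqrt B(\widehat\beta-\beta^\star)\Rightarrow\mathcal N(0,\Sigma_\lambda),\qquad B\,\mathcal R(\beta^\star,G)\to\tfrac12\Psi_\lambda.$$
*If $\lambda=\infty$, then $\Sigma_\infty=(M^\star)^{-1}$ and $\Phi(\widehat p)\to\Phi^\star$ in probability.*

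Part (a) covers rejection sampling, Gibbs chains, particle methods and completion of target records. For $\lambda=\infty$, it holds even when $Q$ is known. Part (c) at $\lambda=\infty$ gives all three conclusions of the GAMD theorem, even with $\mathcal T=\{\emptyset\}$.

**Corollary 1** (Calls needed for oracle risk). *Under Assumptions 1–2, the local minimax constant $\Phi^\star/2$ is attainable if and only if $N/B\to\infty$.*

Indeed, if $N\le\lambda B$ along a subsequence, part (a) applies there with the larger budget $\lambda B$, and $\Psi_\lambda>\Phi^\star$.

The case $\mathcal T=\{\emptyset\}$, $g(\emptyset)=1$ also describes a reference population known through $N$ complete records. Training any model on these records and sampling from it without limit is a $(B,N)$-procedure. The theorem therefore gives the exact cost of a finite reference dataset as well.

**Proposition 2** (Finite-budget performance). *Suppose Assumptions 1–2 hold, and fix $\lambda_0>0$. There are $\delta_0,C_0,B_0>0$ such that, for $B\ge B_0$, $N\ge\lambda_0B$ and $(\beta',G')\in\mathcal U(\delta_0)$, Algorithm 1 satisfies*
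$$B\,\mathcal R(\beta',G')\le\frac12\min_{\substack{\theta\in\mathcal L_B\\ \|D'(\theta)^{-1}\|_{\rm op}\le3/2}}{\rm tr}\big(F'V'_{N/B}(\theta)\big)+\frac{(\log B)^{C_0}}{B^{1/5}}.\tag{7}$$
*An empty minimum is $+\infty$.*

## 6 The Role of Conditional Calls

Let $\Psi_\lambda^\emptyset$ denote the frontier when only unconditional draws are allowed.

**Proposition 3** (When conditioning helps). *Under Assumptions 1–2 and for finite $\lambda$, the program defining $\Psi_\lambda^\emptyset$ has a minimizer $a^\circ$. Put $f^\circ=w\bar a^\circ$. Then $\Psi_\lambda<\Psi^\emptyset_\lambda$ if and only if, for some $T\in\mathcal T_+$,*
$$Q\big\{\sigma_T(f^\circ)^2/g(T)>\sigma_\emptyset(f^\circ)^2/g(\emptyset)\big\}>0.$$

**A weak proxy.** Under $Q$, let $X_1,X_2$ be uniform signs with correlation $\rho\in(0,1)$. Take $\phi=X_2$, $\beta^\star=0$, $\mathcal S=\{\{1\}\}$, $\mathcal T=\{\emptyset,\{1\}\}$ and unit costs. Direct coverage fails, but Assumption 2 holds because $Q_bX_1=\rho\tanh b$. The only element of $\mathcal A$ is $X_1/\rho$, so Proposition 3 gives
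$$\Psi_\lambda=\rho^{-2}(1+1/\lambda).$$
McFadden's factor is thus exactly minimax here. With $\lambda$ completions per observation, the simulated-score formula of Anonymous (2026, Theorem 3) gives $\rho^{-2}(1+(\rho^{-2}-1)/\lambda)$, even with exact centering supplied free. Its ratio to $\Psi_\lambda$ is unbounded as $\rho\to0$.

**An autoregressive generator.** Let $Q$ be uniform on $\{-1,1\}^d$, let $\phi=\sum_jX_j$, and suppose $\zeta=\tanh\beta^\star\in(0,1)$. Take the prefixes $[j]$ as panels, $\mathcal T=\mathcal S\cup\{\emptyset\}$, and unit costs. Then $\Phi^\star=1$.

**Proposition 4** (Exponential separation). *In this model, with $\varrho=(\sqrt{1+\zeta}+\sqrt{1-\zeta})/2<1$,*
$$\Psi_\lambda\le1+\frac{d^2}\lambda,\qquad \Psi_\lambda^\emptyset\ge\frac{2(1-\zeta^2)}{d\sqrt\lambda}\,\varrho^{-d}.$$

Thus $\lambda=d^2$ brings the constant within a factor two of the oracle when conditioning is available. Unconditional draws need $\lambda\ge(1-\zeta^2)^2\varrho^{-2d}/d^2$. Both statements take $B\to\infty$ at fixed $d$.

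## 7 Conclusion

The program (6) gives the exact first-order risk when both measurements and generator calls are limited, and the GAMD constant is its endpoint. The result assumes a correctly specified bounded tilt and access to the generator by sampling only. The speed of convergence depends on how early good plans appear in the library, and we make no claim of computational efficiency. We do not determine the sharp constant for $N=o(B)$.

## A Technical Setup and Regularity Consequences

Boundedness of $\phi$ and differentiation under the integral give three facts. Their constants do not depend on $Q'$, so they also apply to empirical laws.

- **(R1)** For $b\in\Theta$, the weight $w'_b=e^{b^\top\phi}/Q'e^{b^\top\phi}$ is bounded above and away from zero. It is Lipschitz in $b$, and in $Q'$ for total variation, uniformly in $x$.
- **(R2)** For bounded $f$, the map $b\mapsto Q'_bf$ has Jacobian ${\rm Cov}_{Q'_b}(f,\phi)$. Its first two derivatives are $O(\|f\|_\infty)$.
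- **(R3)** The map $b\mapsto D_{\rm KL}(Q'_{\beta'}\Vert Q'_b)$ is convex with Hessian ${\rm Cov}_{Q'_b}(\phi)$. It equals $\frac12(b-\beta')^\top F'(b-\beta')+O(\|b-\beta'\|^3)$.

We first show that finitely many panel events identify the shift stably.

**Lemma 1** (Finite identification). *There are $k_0,\delta_0,c_0>0$ such that, for all $(\beta',G')\in\mathcal U(\delta_0)$ and $b\in\Theta$,*
$$\max_{j\le k_0}|Q'_bt_j-Q'_{\beta'}t_j|\ge c_0\|b-\beta'\|.$$

*Proof.* If $t_j$ belongs to panel $S$, the gradient of $Q_bt_j$ at $\beta^\star$ is $\mathbb E_P[t_jm_S]$. A vector $z$ orthogonal to all these gradients satisfies $z^\top m_S=0$ almost surely for every $S$. Hence $z=0$ by Assumption 2(i), and finitely many gradients form an injective Jacobian.

By (R1)–(R2), this Jacobian changes arbitrarily little when $\|b-\beta^\star\|\le\rho$ and ${\rm TV}(Q',Q)\le\rho$, with $\rho$ small. Integrating along the segment from $\beta'$ to $b$ proves the claim on this ball.

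On the compact set $\{b\in\Theta:\|b-\beta^\star\|\ge\rho\}$, Assumption 2(ii) gives each $b$ an index $j$ with $Q_bt_j\ne Pt_j$. By compactness, finitely many indices give a gap bounded away from zero. By (R1), half this gap persists on $\mathcal U(\delta_0)$ for small $\delta_0$. Since $\Theta$ is bounded, the claim follows. ∎

The next lemma allows one plan to serve throughout a shrinking neighborhood.

**Lemma 2** (Continuity of a plan). *Fix $\theta$ with $D(\theta)$ invertible. As $\delta\to0$, the quantities $F',D',V'_\lambda$ converge to $F,D,V_\lambda$, uniformly on $\mathcal U(\delta)$ and over $\lambda\ge\lambda_0$.*

*Proof.* Let $Q_T$ be the marginal law of $X_T$. Inserting $Q'_T\otimes K'_T$ and using the triangle inequality gives
$$\int{\rm TV}\big(K'_T(\cdot\mid y),K_T(\cdot\mid y)\big)\,Q_T(dy)={\rm TV}(Q_T\otimes K'_T,\,Q_T\otimes K_T)\le2\delta.$$
A cluster has boundedly many completions, so its law changes by $O(\delta)$ in total variation. All integrands involved are bounded and, by (R1), change uniformly by $O(\delta)$. ∎

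## B The Frontier and Its Dual

### B.1 A Least Favorable Direction

For $z\in L^2(Q)$, define
$$\gamma(z)=\max_{T\in\mathcal T}\operatorname*{ess\,sup}\frac{\sigma_T(z)^2}{g(T)}.$$
This is the largest information per unit price that a call can carry about a perturbation of $Q$ in direction $z$.

**Lemma 3** (Dual norm). *Let $q\ge0$. Then $\mathbb E_Q\langle f,z\rangle\le q\,\Gamma(f)$ for all $f\in L_0^2(Q)$ if and only if $\gamma(z)\le q^2$.*

*Proof.* Suppose $\gamma(z)\le q^2$. For any decomposition in (5), conditional Cauchy–Schwarz gives
$$\mathbb E_Q\langle f_T,z\rangle\le\mathbb E_Q[\sigma_T(f_T)\sigma_T(z)]\le q\sqrt{g(T)}\,\mathbb E_Q\sigma_T(f_T).$$
Sum over $T$ and take the infimum.

Conversely, suppose $A=\{\sigma_T(z)>q\sqrt{g(T)}\}$ has positive probability. For $f=\mathbf 1_A(z-\mathbb E_Q[z\mid X_T])/\sigma_T(z)$, we have $\Gamma(f)\le\sqrt{g(T)}\,Q(A)$. Hence $\mathbb E_Q\langle f,z\rangle=\mathbb E_Q[\mathbf 1_A\sigma_T(z)]>q\,\Gamma(f)$. ∎

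For an $r\times r$ matrix $H$ and $u\in L^2(Q)$, put
$$v_S=\mathbb E_P[H^\top s+u\mid X_S]-\mathbb E_Pu,\qquad \alpha(H,u)=\max_S\frac{\mathbb E_P|v_S|^2}{c(S)}.\tag{8}$$

**Lemma 4** (Dual certificate). *For each $\lambda\in(0,\infty]$, there are $H$ and $u\in L_0^2(Q)$ with*
$${\rm tr}(FH)=\Psi_\lambda,\qquad \alpha(H,u)+\lambda\gamma(u)\le\Psi_\lambda.$$
*If $\lambda=\infty$, then $u=0$, and we read $\lambda\gamma(u)$ as zero.*

*Proof.* Write $\Psi=\Psi_\lambda$ and $D(a)=\mathbb E_P[\bar as^\top]$. Assumption 2(i) makes $\mathcal A$ nonempty, so $\Psi<\infty$. On $\mathcal H\times L_0^2(Q)$, consider the seminorm
$$\|(a,f)\|_\lambda=\big(\tau(a)^2+\Gamma(f)^2/\lambda\big)^{1/2}.$$
It is continuous because $\Gamma(f)\le\sqrt{g(\emptyset)}\,\sigma_\emptyset(f)$.

On the subspace of pairs $(a,w\bar a)$ with $D(a)=tI_r$ for some real $t$, define $\Lambda(a,w\bar a)=t\Psi$. By (6), $|\Lambda|\le\sqrt\Psi\,\|\cdot\|_\lambda$ there. The Hahn–Banach theorem extends $\Lambda$ to the whole space with the same bound. By the Riesz representation theorem,
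$$\Lambda(a,f)=\sum_S\mathbb E_P\langle a_S,v_S\rangle-\mathbb E_Q\langle f,u\rangle$$
for some $(v_S)\in\mathcal H$ and $u\in L_0^2(Q)$.

The functional $a\mapsto\Lambda(a,w\bar a)$ vanishes on $\ker D$. It therefore equals ${\rm tr}(HFD(a))=\mathbb E_P\langle\bar a,H^\top s\rangle$ for some matrix $H$. Taking $a\in\mathcal A$ gives ${\rm tr}(FH)=\Psi$. Comparing the two representations gives
$$\sum_S\mathbb E_P\langle a_S,\,v_S-u-H^\top s\rangle=0\qquad\text{for all }a\in\mathcal H,$$
so the $v_S$ are those in (8).

Let $S$ attain $\alpha=\alpha(H,u)$. Take $a_S=v_S/c(S)$, with the other components zero. Then $\Lambda(a,0)=\tau(a)^2=\alpha$. Applying the bound on $\Lambda$ at $(xa,-f)$, with $e=\mathbb E_Q\langle f,u\rangle$, gives
$$x\alpha+e\le\sqrt\Psi\,\big(x^2\alpha+\Gamma(f)^2/\lambda\big)^{1/2}\qquad(x\in\mathbb R).$$
Taking $f=0$ shows $\alpha\le\Psi$. If $\lambda=\infty$, taking $x=0$ shows $u=0$.

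If $\lambda<\infty$ and $e>0$, then $x=0$ shows $\Gamma(f)>0$. The choice $x=\Gamma(f)^2/(\lambda e)$ now gives $\alpha+\lambda e^2/\Gamma(f)^2\le\Psi$. Lemma 3 yields $\gamma(u)\le(\Psi-\alpha)/\lambda$. ∎

### B.2 Proof of Proposition 1

Let $a\in\mathcal A$, and let $p$ be an allocation such that $a_S=0$ whenever $p_S=0$. Note that $\sum_S\mathbb E_P[a_Sm_S^\top]=I_r$. If $M(p)z=0$, then $m_S^\top z=0$ on the support of $p$, so $z=0$. Thus $M(p)\succ0$.

Since $\sum_S\mathbb E_P[(a_S-a_S^p)m_S^\top]=0$, expanding around $a^p$ gives the Gauss–Markov identity
$$\sum_{S:p_S>0}\frac{c(S)}{p_S}{\rm Cov}_P(a_S)=M(p)^{-1}+\sum_{S:p_S>0}\frac{c(S)}{p_S}{\rm Cov}_P(a_S-a_S^p).\tag{9}$$
For the allocation $p_S(a)\propto(c(S)\mathbb E_P|a_S|^2)^{1/2}$, the trace of $F$ times the left side is $\tau(a)^2$. Hence $\tau(a)^2\ge\Phi^\star$. Conversely, Cauchy–Schwarz gives $\tau(a^p)^2\le\Phi(p)$. This proves $\Psi_\infty=\Phi^\star$ and $\Psi_\lambda\le\Phi^\star+\kappa/\lambda$.

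Every $a\in\mathcal A$ satisfies $\mathbb E_Q\langle w\bar a,F^{-1}\phi\rangle=r$. Lemma 3 therefore gives the lower bound with $\kappa_0=r^2/\gamma(F^{-1}\phi)>0$. The bound on $\kappa$ follows from
$$\Gamma(w\bar a)^2\le g(\emptyset)\|w\|_\infty\mathbb E_P|\bar a|^2\le g(\emptyset)\|w\|_\infty\,\tau(a)^2/\min_Sc(S).$$

For the limit, choose $a_\lambda$ within $\lambda^{-2}$ of the infimum in (6). Then $\tau(a_\lambda)^2\to\Phi^\star$. By (9), $\Phi(p(a_\lambda))\to\Phi^\star$ and $a_\lambda-a^{p(a_\lambda)}\to0$ in $L^2$. Every sequence $\lambda\to\infty$ has a subsequence on which $p(a_\lambda)$ converges to an optimal $p$. On it, $a_\lambda\to a^p$, and
$$\lambda(\Psi_\lambda-\Phi^\star)\ge\Gamma(w\bar a_\lambda)^2-1/\lambda\longrightarrow\Gamma(w\bar a^p)^2\ge\kappa.\qquad∎$$

### B.3 Plans Attain the Frontier

We next turn a decomposition in (5) into a sampling scheme.

**Lemma 5** (Approximation by plans). *For every $\varepsilon>0$, some plan has $\|D^{-1}\|_{\rm op}<3/2$ and ${\rm tr}(FV_\lambda)<\Psi_\lambda+\varepsilon$.*

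*Proof.* Choose $a\in\mathcal A$ and a decomposition $f=w\bar a=\sum_Tf_T$ whose joint value in (5)–(6) is below $\Psi_\lambda+\varepsilon$. We first allow non-elementary components. Write $\sigma_T=\sigma_T(f_T)$, fix $e>0$, and set
$$z=\frac{\sigma_\emptyset+e}{\sqrt{g(\emptyset)}},\qquad h_T=f_T,\qquad L_T=\frac{\sigma_T+e}{z\sqrt{g(T)}},\qquad R_e=\sum_{T\in\mathcal T}\sqrt{g(T)}\,\mathbb E_Q(\sigma_T+e).$$
Then $\ell=R_e/z$, and
$$f(X)+C=f_\emptyset(X)+\sum_{T\in\mathcal T_+}\frac1{L_T(X_T)}\sum_{j\le J_T}f_T(X^{T,j}).$$
Given the root and the counts, the completion terms are independent and centered. Therefore
$$\mathbb E|f(X)+C|^2=\sigma_\emptyset^2+\sum_{T\in\mathcal T_+}\mathbb E_Q\frac{\sigma_T^2}{L_T}\le zR_e.\tag{10}$$
Take $p_S\propto(c(S)\mathbb E_P|a_S|^2)^{1/2}+e$. Since $D=I_r$, we obtain
$${\rm tr}(FV_\lambda)\le(\tau(a)+e|\mathcal S|)^2+R_e^2/\lambda,$$
which is below $\Psi_\lambda+\varepsilon$ for small $e$.

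Now approximate each $L_T$, in $L^1(Q)$ and almost surely, by elementary functions with a common positive lower bound. The price $\ell$ converges. So does the middle expression in (10), by dominated convergence. Fix approximants that preserve the strict inequality.

The counts $J_T$ and the weights $1/L_T$ are now bounded. Hence $D$ and $V_\lambda$ are continuous in $(a,h)\in L^2$ and in $p$. Replace these by sufficiently close elementary functions and rational shares. ∎

The certificate also determines the limiting covariance.

**Lemma 6** (Covariance of near-optimal plans). *Let $(H,u)$ be given by Lemma 4. Suppose finite $\lambda_i\to\lambda$ and plans $\theta_i$ satisfy $\limsup_i{\rm tr}(FV_{\lambda_i}(\theta_i))\le\Psi_\lambda$. Then $V_{\lambda_i}(\theta_i)\to H$.*

*Proof.* Fix $i$ and put $f=w(\bar a-\mathbb E_P\bar a)$. Independently draw one cluster and one target observation $Y_S$ for each panel. Define
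$$U_0=u(X)+\sum_{T\in\mathcal T_+}\sum_{j\le J_T}\big(u(X^{T,j})-\mathbb E_Q[u\mid X_T]\big),$$
$$Z=D^{-1}\Big[\sum_S\sqrt{\tfrac{c(S)}{p_S}}\big(a_S(Y_S)-\mathbb E_Pa_S\big)-\sqrt{\tfrac\ell{\lambda_i}}\big(f(X)+C\big)\Big],$$
$$U=\sum_S\sqrt{\tfrac{p_S}{c(S)}}\,v_S(Y_S)+\sqrt{\tfrac{\lambda_i}\ell}\,U_0.$$
Then $\mathbb EZZ^\top=V_{\lambda_i}$. Also
$$\mathbb E|U_0|^2=\sigma_\emptyset(u)^2+\sum_{T\in\mathcal T_+}\mathbb E_Q[L_T\sigma_T(u)^2]\le\ell\,\gamma(u),$$
so $\mathbb E|U|^2\le\alpha(H,u)+\lambda_i\gamma(u)$.

The covariance of $C$ with $u(X)$ is $-\sum_{T\in\mathcal T_+}\mathbb E_Q{\rm Cov}(h_T,u\mid X_T)$. Its covariance with the rest of $U_0$ is the opposite quantity, because $\mathbb E[J_T\mid X]=L_T(X_T)$. Thus $\mathbb E[CU_0^\top]=0$. By (8),
$$\mathbb EZU^\top=D^{-1}\big[{\rm Cov}_P(\bar a,H^\top s+u)-{\rm Cov}_P(\bar a,u)\big]=H.$$
Consequently,
$$\mathbb E|Z-U|^2\le{\rm tr}(FV_{\lambda_i})-2\Psi_\lambda+\alpha(H,u)+\lambda_i\gamma(u),$$
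and the right side has nonpositive upper limit. Cauchy–Schwarz gives $V_{\lambda_i}-H=\mathbb E[Z(Z-U)^\top]\to0$. ∎

Such sequences exist by Lemma 5. Hence $H$ is unique and positive semidefinite, and we define $\Sigma_\lambda=H$.

## C Proof of the Finite-Budget Guarantee

Take $\delta_0$ from Lemma 1, small enough that $\Theta$ contains the ball of radius $2\delta_0$ about $\beta^\star$. We may assume that the minimum in (7) is over a nonempty set.

Write $\xi\prec\rho_B$ if, for some constant $C_1$, we have $\|\xi\|\le(\log B)^{C_1}\rho_B$ outside an event of probability $O(B^{-3})$. All constants are uniform over $\mathcal U(\delta_0)$ and $N\ge\lambda_0B$.

By Hoeffding's inequality, a centered average of $n$ independent terms bounded by a power of $k$ is $\prec n^{-1/2}$. A union bound makes this simultaneous over polynomially many averages in $B$. When $n=n_0$ and the summands have Lipschitz constants in $b$ bounded by a power of $k$, a $B^{-1}$-net also makes it uniform over $b\in\Theta$.

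**Initialization.** These bounds and (R1) give
$$\Delta:=\max_{j\le k}|\bar t_j-Q'_{\beta'}t_j|+\sup_{b\in\Theta}\max_{j\le k}|\widetilde Q_bt_j-Q'_bt_j|\prec B^{-3/8}.$$
The minimizing property (1) implies $\max_{j\le k}|Q'_{\widetilde\beta}t_j-Q'_{\beta'}t_j|\le2\Delta$. Lemma 1 then gives $\widetilde\beta-\beta'\prec B^{-3/8}$.

**Plan selection.** Each entry of $\widehat F,\widehat D,\widehat\ell,\widehat\Omega$ is a rational function of boundedly many sample averages. The denominators are bounded below by (R1). The coefficients, the summands and their derivatives in $b$ are bounded by powers of $k$. All four estimates therefore have error $\prec B^{-3/8}$, simultaneously over $\mathcal L_B$.

Let $\mathcal E_B$ be the event on which these bounds and the initialization bound hold. It has probability $1-O(B^{-3})$. On $\mathcal E_B$, for large $B$, every plan in the minimum (7) is eligible, and every eligible plan has $\|D'^{-1}\|_{\rm op}\le3$. Thus $\widehat V$ obeys the same error bound for all eligible plans. It follows that, on $\mathcal E_B$,
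$${\rm tr}\big(F'V'_{N/B}(\widehat\theta)\big)\le\min_\theta{\rm tr}\big(F'V'_{N/B}(\theta)\big)+(\log B)^{C_1}B^{-3/8},\tag{11}$$
with the minimum as in (7). From now on, condition on a pilot outcome in $\mathcal E_B$.

**Budget feasibility.** The pilot spends $O(n_0)\le\eta B$ on measurements and $O(k^2n_0)\le\eta N/2$ on calls. The main measurements cost at most $(1-\eta)B$. The main clusters have mean total price at most $(1-\eta)N\ell'/\widehat\ell$, with fluctuation $\prec\sqrt N$. Since $\eta=B^{-1/5}$, their price exceeds $(1-\eta/2)N$ with probability $O(B^{-3})$. We may therefore analyze the run without the stopping rule.

**The update.** Put $\mu(b)=Q'_b\bar a$ and $f_b=w'_b(\bar a-\mu(b))$, so that $Q'f_b=0$. All main sample sizes are at least a constant times $B/k$. We have
$$\widehat Q_{\widetilde\beta}\bar a-\mu(\widetilde\beta)=\frac{\widehat Qf_{\widetilde\beta}}{\widehat Qw'_{\widetilde\beta}}.$$
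Here $\widehat Qf_{\widetilde\beta}\prec B^{-1/2}$ and $\widehat Qw'_{\widetilde\beta}-1\prec B^{-1/2}$. Since $\|f_{\widetilde\beta}-f_{\beta'}\|_\infty=O(k\|\widetilde\beta-\beta'\|)$, Hoeffding's inequality also gives $\widehat Q(f_{\widetilde\beta}-f_{\beta'})\prec B^{-7/8}$. Hence
$$\widehat Q_{\widetilde\beta}\bar a-\mu(\widetilde\beta)-\widehat Qf_{\beta'}\prec B^{-7/8}.$$
By (R2), $\mu(\widetilde\beta)-\mu(\beta')-D'(\widetilde\beta-\beta')\prec B^{-3/4}$. Define
$$W=D'^{-1}\Big[\sum_S\widehat a_S-\mu(\beta')-\widehat Qf_{\beta'}-\bar C\Big].$$
Substituting into (4) and using $\widehat D-D'\prec B^{-3/8}$ gives
$$W\prec B^{-1/2},\qquad \widehat\beta-\beta'-W\prec B^{-3/4}.\tag{12}$$
The projection is inactive on these events because the unprojected estimate lies in $\Theta$.

Given the pilot, $W$ is a sum of independent centered terms. Moreover, $B/n_S=(1+O(\eta))c(S)/\widehat p_S$ and $B/n=(1+O(\eta))\ell'B/N$. Comparing with (3) gives
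$$B\,{\rm Cov}(W\mid\text{pilot})=V'_{N/B}(\widehat\theta)+O\big(\eta(\log B)^{C_1}\big).\tag{13}$$

By (R3) and (12), $B\,D_{\rm KL}(Q'_{\beta'}\Vert Q'_{\widehat\beta})-\frac B2W^\top F'W\prec B^{-1/4}$. The KL loss is bounded on $\Theta$, so all exceptional events contribute $O(B^{-2})$ to $B\mathcal R$. Taking expectations and applying (11) and (13) proves Proposition 2. ∎

## D Proof of Asymptotic Optimality

### D.1 Achievability and Asymptotic Normality

Fix a plan from Lemma 5. By Lemma 2, for large $B$ it enters the minimum (7) at every instance in $\mathcal U(\delta_B)$. Its value there converges uniformly to a number below $\Psi_\lambda+\varepsilon$. Proposition 2 and $\varepsilon\downarrow0$ give
$$\limsup_{B\to\infty}\ B\sup_{\mathcal U(\delta_B)}\mathcal R\le\tfrac12\Psi_\lambda.$$
Together with part (a), proved below, this establishes (b).

At the base instance, (11) bounds ${\rm tr}(FV_{N/B}(\widehat\theta))$ on $\mathcal E_B$ by $\Psi_\lambda$ plus a deterministic $o(1)$ term. Lemma 6 then gives $V_{N/B}(\widehat\theta)\to\Sigma_\lambda$ uniformly on $\mathcal E_B$. Each independent summand of $\sqrt B\,W$ is bounded by $(\log B)^{C_1}/\sqrt B$. The Lindeberg theorem, applied conditionally on the pilot, and (12)–(13) give the Gaussian limit.

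By (R3) and Fatou's lemma for weak convergence, $\liminf B\mathcal R(\beta^\star,G)\ge\frac12{\rm tr}(F\Sigma_\lambda)$. The upper bound above gives convergence of the risk.

Finally, let $\lambda=\infty$. Applying (9) to $D^{-1}(a_S-\mathbb E_Pa_S)$ gives $V_{N/B}(\widehat\theta)\succeq M(\widehat p)^{-1}$. Hence, on $\mathcal E_B$,
$$\Phi^\star\le\Phi(\widehat p)\le{\rm tr}\big(FV_{N/B}(\widehat\theta)\big)\to\Phi^\star.$$
It follows that $V_{N/B}(\widehat\theta)-M(\widehat p)^{-1}\to0$. Compactness of the simplex and uniqueness of $M^\star$ give $M(\widehat p)\to M^\star$. Thus $\Sigma_\infty=(M^\star)^{-1}$, which completes (c). ∎

### D.2 Local Minimax Lower Bound

We use the certificate $(H,u)$ of Lemma 4 to build a submodel in which every action has limited information per unit cost.

**Truncation.** Let $u^R$ be the projection of $u$, in the norm $|\cdot|$, onto the ball of radius $R$. Projection is 1-Lipschitz, and $\sigma_T(u)^2$ is half the mean squared distance between two conditionally independent copies of $u$. Hence $\gamma(u^R)\le\gamma(u)$. Also $u^R\to u$ in $L^2(P)$, so $\alpha_R:=\alpha(H,u^R)\to\alpha(H,u)$. Fix $R$.

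**The submodel.** For small $t\in\mathbb R^r$, set
$$\beta_t=\beta^\star+Ht,\qquad dQ^t\propto e^{t^\top u^R}dQ.$$
For $Q_T$-almost every $y$, the variance of $u^R$ under $K_T(\cdot\mid y)$, measured in $|\cdot|$, is at most $g(T)\gamma(u)$. For these $y$, define $K^t_T(dx\mid y)\propto e^{t^\top u^R(x)}K_T(dx\mid y)$. For other $y$, put $K_T^t=K_T$. By Bayes' formula, these kernels form a generator $G^t$ with law $Q^t$.

The target $P^t=Q^t_{\beta_t}$ has density proportional to $e^{t^\top v}$ relative to $P$, where $v=H^\top\phi+u^R$. For a small constant $c_1$, all instances with $\|t\|\le\epsilon_B:=c_1\delta_B$ lie in $\mathcal U(\delta_B)$ when $B$ is large.

**Information of an adaptive procedure.** A measurement on panel $S$ has score $\mathbb E_{P^t}[v\mid X_S]-\mathbb E_{P^t}v$ in $t$. Since $v$ is bounded, its expected squared norm is at most $c(S)(\alpha_R+o(1))$, uniformly over $\|t\|\le\epsilon_B$.

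A call $(T,y)$ has score $u^R-K_T^t(u^R\mid y)$, or zero at an exceptional $y$. The density of $K_T^t$ relative to $K_T$ is uniformly $1+o(1)$. The expected squared norm of this score is therefore at most $(1+o(1))g(T)\gamma(u)$.

At fixed $B$, the number of actions is bounded. Pad the transcript with empty actions and include the random seed. The rule for choosing actions does not depend on $t$, so the likelihood ratio $\mathsf L_t$ against $t=0$ is the product of the one-step ratios. Its score is a sum of martingale differences. The two budget constraints give
$$\mathbb E_t|\nabla_t\log\mathsf L_t|^2\le B(\alpha_R+o(1))+N\gamma(u)(1+o(1))=B\big(\alpha_R+\lambda\gamma(u)+o(1)\big).\tag{14}$$
When $\lambda=\infty$, we have $u=0$, so the generator is constant in $t$ and calls contribute nothing.

**Reduction to quadratic loss.** Fix $\varepsilon>0$. By continuity, there is $\rho>0$ such that ${\rm Cov}_{Q_b^t}(\phi)\succeq(1-\varepsilon)F$ for $|b-\beta^\star|\le2\rho$ and small $t$. Let $\check\beta$ be the $|\cdot|$-projection of $\widehat\beta$ onto the ball of radius $\rho/2$ about $\beta^\star$. This ball contains $\beta_t$ for large $B$. By (R3), the loss is nondecreasing along rays from $\beta_t$, so
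$$D_{\rm KL}(Q^t_{\beta_t}\Vert Q^t_{\widehat\beta})\ge\tfrac{1-\varepsilon}2\min\{|\widehat\beta-\beta_t|,\rho\}^2\ge\tfrac{1-\varepsilon}2|\check\beta-\beta_t|^2.\tag{15}$$

**The van Trees argument.** Take a smooth density supported in the unit ball with finite Fisher information, and rescale it to a prior $\pi$ of radius $\epsilon_B$. Its information is $O(\epsilon_B^{-2})=o(B)$. Under the joint law of $t\sim\pi$ and the transcript, integration by parts gives
$$\mathbb E\big\langle\check\beta-\beta_t,\ \nabla_t\log(\pi(t)\mathsf L_t)\big\rangle={\rm tr}(FH)=\Psi_\lambda.$$
The prior score and the likelihood score are orthogonal. Cauchy–Schwarz, (14) and (15) give
$$B\sup_{\mathcal U(\delta_B)}\mathcal R\ge\frac{1-\varepsilon}2\cdot\frac{\Psi_\lambda^2}{\alpha_R+\lambda\gamma(u)+o(1)}.$$
Let $B\to\infty$, then $R\to\infty$ and $\varepsilon\downarrow0$. Lemma 4 proves part (a). ∎

If Assumption 2(i) fails, choose $z\ne0$ with $\sum_SI_Sz=0$. The same argument with $H=zz^\top$ and $u=0$ has $\alpha=0$ and ${\rm tr}(FH)>0$. Hence $B\sup_{\mathcal U(\delta_B)}\mathcal R\to\infty$.

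## E Proofs for Conditional Calls

### E.1 Proof of Proposition 3

With unconditional draws only, the objective is $\tau(a)^2+g(\emptyset)\mathbb E_Q|w\bar a|^2/\lambda$. It is continuous, convex and coercive on the closed affine set $\mathcal A\subset\mathcal H$, so it has a minimizer. Put $\sigma=\sigma_\emptyset(f^\circ)$, which is positive because $a^\circ\in\mathcal A$.

Suppose the stated probability is zero for every $T$. Then $\gamma(f^\circ)=\sigma^2/g(\emptyset)$. For $a\in\mathcal A$ and $f=w\bar a$, Lemma 3 gives
$$\Gamma(f)^2\ge2\sqrt{g(\emptyset)}\,\sigma\,\Gamma(f)-g(\emptyset)\sigma^2\ge g(\emptyset)\big(\sigma^2+2\mathbb E_Q\langle f-f^\circ,f^\circ\rangle\big).$$
Optimality of $a^\circ$ along the segment toward $a$, together with convexity of $\tau^2$, gives
$$\tau(a)^2-\tau(a^\circ)^2+\frac{2g(\emptyset)}\lambda\,\mathbb E_Q\langle f-f^\circ,f^\circ\rangle\ge0.$$
Combining the two inequalities yields $\Psi_\lambda\ge\Psi_\lambda^\emptyset$.

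Conversely, suppose the stated event $A$ has positive probability for some $T$. Decompose $f^\circ$ as $f_T=e\mathbf 1_A(f^\circ-\mathbb E_Q[f^\circ\mid X_T])$ and $f_\emptyset=f^\circ-f_T$. The right derivative at $e=0$ of the objective in (5) is
$$\mathbb E_Q\Big[\mathbf 1_A\,\sigma_T(f^\circ)\Big(\sqrt{g(T)}-\sqrt{g(\emptyset)}\,\frac{\sigma_T(f^\circ)}\sigma\Big)\Big]<0.$$
Thus $\Gamma(f^\circ)<\sqrt{g(\emptyset)}\,\sigma$, and $\Psi_\lambda<\Psi_\lambda^\emptyset$. ∎

### E.2 Proof of Proposition 4

Here $F=d(1-\zeta^2)$. Put $w_j=\prod_{i\le j}(1+\zeta X_i)$ and $s_j=\sum_{i\le j}(X_i-\zeta)$, so that $w=w_d$ and $s=s_d$.

For the upper bound, use the statistic $s/F$ on the full panel, for which $\tau=1$. Under $Q$, the martingale increments of $ws/F$ are
$$f_{[j-1]}=\frac{w_js_j-w_{j-1}s_{j-1}}F=\frac{w_{j-1}X_j(\zeta s_{j-1}+1-\zeta^2)}F,\qquad j=1,\dots,d.$$
They form a decomposition in (5), with $[0]=\emptyset$. Changing measure and applying Cauchy–Schwarz gives
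$$\big(\mathbb E_Q\sigma_{[j-1]}(f_{[j-1]})\big)^2\le\frac{\mathbb E_P(\zeta s_{j-1}+1-\zeta^2)^2}F=\frac{\zeta^2(j-1)+1-\zeta^2}d\le1.$$
Hence $\Gamma(ws/F)\le d$.

For the lower bound, take any $a\in\mathcal A$. The triangle inequality gives $\tau(a)^2\ge F\,\mathbb E_P\bar a^2$. The objective with unconditional draws is therefore at least
$$F\,\mathbb E_P[(1+w/\lambda)\bar a^2]\ge\frac{2F}{\sqrt\lambda}\,\mathbb E_P[w^{1/2}\bar a^2].$$
Since $\mathbb E_P[\bar a\phi]=1$, $\phi^2\le d^2$ and $\mathbb E_Pw^{-1/2}=\mathbb E_Qw^{1/2}=\varrho^d$, Cauchy–Schwarz gives
$$1\le\mathbb E_P[w^{1/2}\bar a^2]\;\mathbb E_P[w^{-1/2}\phi^2]\le d^2\varrho^d\,\mathbb E_P[w^{1/2}\bar a^2].$$
Combining the last two displays and substituting $F=d(1-\zeta^2)$ proves the claim. ∎
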